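# A COUNTING PROOF OF SELECTION CONSISTENCY FOR COMPARING CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang (2006) gave a condition on the data splitting ratio under which the test error identifies the better of two classifiers with probability tending to 1. We prove this theorem, with its hypotheses unchanged, from the multinomial formula. The proof uses no concentration inequality and computes no mean or variance, yet it gives a smaller exponential bound on the probability of a wrong selection. The same calculation shows that the condition is also necessary when the evaluation size grows and ties are broken by a fair coin.

*Key words and phrases:* Bhattacharyya bound, classification, consistency in selection, cross validation, data splitting.

## 1. Introduction

Learning methods are routinely compared by training them on one part of the data and counting their mistakes on the other. How many observations must be held out for the count to point to the better method? For classification, Yang (2006, Theorem 1) answered this in terms of the convergence rates of the two classifiers and the rate at which they disagree. Our purpose is to give a simpler proof of that theorem.

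The setting is that of Yang (2006). The data $Z^n=(X_i,Y_i)_{i=1}^n$ and a future case $(X,Y)$ are i.i.d., with $Y\in\{0,1\}$. A classifier $\delta$ predicts $Y$ by a measurable function $\delta(X;Z^n)\in\{0,1\}$. With $PE^*$ denoting the Bayes error probability, its conditional probability error regret is
$$CPER(\delta;n)=P(\delta(X;Z^n)\ne Y\mid Z^n)-PE^*\ \ge 0,$$
and $PER(\delta;n)$ is the expectation of this quantity.

The only published proof of the theorem that we know is the original one, which rests on Bernstein's inequality; see Arlot and Celisse (2010) for a survey of the area. For the regression counterpart in Yang (2007), Wager (2019) gave a short second moment argument under polynomial rates, and Lei (2025) gave a streamlined and strengthened version. Lian (2007) treated density estimation by combining a Hellinger-type likelihood ratio bound with Chebyshev's inequality. None of these three results covers classification error.

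We use a feature special to classification: when two classifiers meet an evaluation case, only three outcomes matter. The ingredients are classical. The reduction to discordant cases is that of McNemar (1947). Replacing two probabilities by their geometric mean is the device behind the Bhattacharyya bound in hypothesis testing, and its reversal by the Cauchy–Schwarz inequality is also standard (see Bhattacharyya (1943), Chernoff (1952) and Kailath (1967)). The resulting exponent is familiar in the analysis of majority voting (e.g., Aeeneh, Zlatanov and Yu (2023)). We do not claim these inequalities as new. Our contribution is their use for Yang's theorem and its converse.

Section 2 states the results and compares the methods of proof. Section 3 contains the proofs.

## 2. Consistency in Selection

Two classifiers $\delta_1$ and $\delta_2$ are trained on $Z_1=(X_i,Y_i)_{i=1}^{n_1}$ and evaluated on the other $n_2=n-n_1$ cases. The one with the smaller test error
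$$TE(\delta_j)=\sum_{i=n_1+1}^n I_{\{\delta_j(X_i;Z_1)\ne Y_i\}}$$
is selected, and ties may be broken in any way. Write
$$L_j=CPER(\delta_j;n_1),\qquad S=P\big(\delta_1(X;Z_1)\ne\delta_2(X;Z_1)\mid Z_1\big).$$

### 2.1. When is the better classifier selected?

The following two notions are from Yang (2006).

**Definition 1.** We call $\delta_1$ *asymptotically better* than $\delta_2$ if each $\epsilon\in(0,1)$ admits a $c_\epsilon>0$ such that, for all large $n$,
$$P\big(CPER(\delta_2;n)\ge(1+c_\epsilon)\,CPER(\delta_1;n)\big)\ge1-\epsilon .$$

**Definition 2.** Let $r_n$ be positive and non-increasing. Nonnegative random variables $U_n$ *converge exactly at rate* $r_n$ if $U_n=O_p(r_n)$ and each $\epsilon\in(0,1)$ admits a $d_\epsilon>0$ such that $P(U_n\ge d_\epsilon r_n)\ge1-\epsilon$ for all large $n$. The rate need not tend to zero.

**Theorem 1 (Yang (2006)).** *Suppose that one of $\delta_1,\delta_2$ is asymptotically better than the other, and that $L_1$, $L_2$ and $S$ converge exactly at rates $p_{n_1}$, $q_{n_1}$ and $s_{n_1}$. If $n_1\to\infty$ and*
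$$\kappa_n:=\frac{n_2\max(p_{n_1}^2,q_{n_1}^2)}{s_{n_1}}\to\infty,$$
*then the better classifier is selected with probability tending to* 1.

**Remarks.**

1. The original proof centers the differences of the error indicators, bounds their variance and applies Bernstein's inequality. For $\Delta=L_2-L_1>0$, it arrives at the bound $\exp\{-n_2\Delta^2/(2S+4\Delta/3)\}$ on the conditional probability of a wrong selection. The two terms in the denominator produce two divergence conditions, and a further step reduces them to one. Here all of this is replaced by one termwise comparison in a multinomial sum, and the term $4\Delta/3$ never appears.

2. One could also carry the second moment method over from regression, which gives the bound $S/(n_2\Delta^2)$. That route is short too, but it still passes through centering, the variance of a sum and Chebyshev's inequality, and it loses the exponential decay. The counting argument needs none of these three steps and keeps the decay.

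3. Consistency of cross validation by majority vote follows as in Yang (2006, Corollary 2). If the splits have the same sizes and are chosen independently of the data, each has the same probability of failing to favor the better classifier strictly. By Markov's inequality, the probability that at least half of them fail is at most twice this.

### 2.2. Is the condition needed?

The multinomial sum can be bounded from below as well, which gives a converse for a single split.

**Theorem 2.** *Assume the ordering and the exact rates of Theorem* 1*, let $n_1\to\infty$ and $n_2\to\infty$, and break ties by a fair coin. Then the better classifier is selected with probability tending to* 1 *if and only if $\kappa_n\to\infty$.*

Some restriction on ties is unavoidable here. If $\delta_1$ is right whenever $\delta_2$ is, and ties go to $\delta_1$, then $\delta_1$ is selected whatever the evaluation size.

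### 2.3. Risk after selection

Yang (2006, Theorem 2) used Bernstein's inequality again to bound the risk of the selected classifier. The counting bound serves there too, and the logarithmic factor and the additive term of order $(\log n_2)/n_2$ in that result drop out.

**Theorem 3.** *For any two classifiers, the selected classifier $\widehat\delta$, trained on $Z_1$, satisfies*
$$PER(\widehat\delta;n)\le\min_{j=1,2}PER(\delta_j;n_1)+\sqrt{\frac{ES}{e\,n_2}}.$$

Theorems 2 and 3 are by-products and play no part in the proof of Theorem 1.

## 3. Proofs

**Proof of Theorem 1.** Label the classifiers so that $\delta_1$ is the better one. Call an evaluation case a *win* if only $\delta_1$ is right, a *loss* if only $\delta_2$ is right, and a *draw* otherwise. Given $Z_1$, the cases are independent, and the probabilities $a$ of a win and $b$ of a loss satisfy
$$a+b=S,\qquad a-b=L_2-L_1=:\Delta .$$
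The first identity holds because the labels are binary, and the second because shared errors cancel.

Under any tie-breaking rule, $\delta_2$ can be selected only if the number $i$ of wins is at most the number $j$ of losses. Let $Q$ be the probability of this event given $Z_1$. If $a>b$ and $i\le j$, then
$$a^ib^j=(ab)^i\,b^{\,j-i}\le(\sqrt{ab})^{\,i+j},$$
with $0^0=1$. So when $\Delta>0$, the multinomial formula gives
$$Q=\sum_{\substack{i+j+k=n_2\\ i\le j}}\frac{n_2!}{i!\,j!\,k!}\,a^ib^j(1-S)^k\ \le\ \big(2\sqrt{ab}+1-S\big)^{n_2}\ \le\ \exp\Big(-\frac{n_2\Delta^2}{2S}\Big).\tag{1}$$
The last step uses $2\sqrt{ab}=\sqrt{S^2-\Delta^2}\le S-\Delta^2/(2S)$ and $1-x\le e^{-x}$.

Fix $\epsilon\in(0,1)$. Since $n_1\to\infty$, Definitions 1 and 2, applied at level $\epsilon/4$, provide an $\eta\in(0,1)$ such that for all large $n$, with probability at least $1-\epsilon$,
$$L_1\le(1-\eta)L_2,\qquad L_1\ge\eta p_{n_1},\qquad L_2\ge\eta q_{n_1},\qquad S\le s_{n_1}/\eta .$$
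On this event $L_2\ge L_1$, so $\Delta\ge\eta L_2\ge\eta^2\max(p_{n_1},q_{n_1})>0$. Hence, by (1),
$$P(\delta_2\text{ is selected})\le EQ\le\epsilon+\exp(-\eta^5\kappa_n/2).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 2.** Sufficiency is Theorem 1. For necessity, keep the notation above and fix $Z_1$. For a string $w$ of $n_2$ wins, losses and draws, let $\pi(w)$ be its conditional probability, and let $\bar w$ be the string with wins and losses exchanged. Let $B$ be the set of strings with no more wins than losses, so that $\pi(B)=Q$. At least one of $w$ and $\bar w$ lies in $B$. The multinomial formula and the Cauchy–Schwarz inequality therefore give
$$\big(2\sqrt{ab}+1-S\big)^{n_2}=\sum_w\sqrt{\pi(w)\pi(\bar w)}\le2\sum_{w\in B}\sqrt{\pi(w)\pi(\bar w)}\le2\sqrt Q .$$
When $S>0$, we have $2\sqrt{ab}=S\sqrt{1-\Delta^2/S^2}\ge S-\Delta^2/S\ge0$, and so
$$Q\ge\frac14\Big(1-\frac{\Delta^2}{S}\Big)^{2n_2}.\tag{2}$$

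Suppose that $\kappa_n$ stays bounded along a subsequence. By Definition 2,
$$|\Delta|\le\max(L_1,L_2)=O_p\big(\max(p_{n_1},q_{n_1})\big),$$
and for some $d>0$ we have $P(S\ge ds_{n_1})\ge3/4$ for all large $n$. Hence there is a constant $C$ such that, for large $n$ in the subsequence, the event $\{S>0,\ \Delta^2/S\le C/n_2\}$ has probability at least $1/2$. Since ties are broken by a fair coin and $n_2\to\infty$, (2) yields
$$P(\delta_2\text{ is selected})\ge\frac{EQ}{2}\ge\frac1{16}\Big(1-\frac C{n_2}\Big)^{2n_2}\to\frac{e^{-2C}}{16}>0$$
along the subsequence. Thus the selection is not consistent. ∎

**Proof of Theorem 3.** The derivation of (1) used no assumption on the classifiers, so it also applies with their roles exchanged. The conditional regret of $\widehat\delta$ is $\min(L_1,L_2)$, plus $|\Delta|$ if the classifier with the larger $L_j$ is selected. Given $Z_1$, this extra term vanishes if $\Delta=0$. Otherwise, by (1), its mean is at most
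$$|\Delta|\exp\Big(-\frac{n_2\Delta^2}{2S}\Big)\le\sqrt{\frac{S}{e\,n_2}},$$
because $te^{-t^2/2}\le e^{-1/2}$ for $t\ge0$. Now take expectations, and use $E\min(L_1,L_2)\le\min(EL_1,EL_2)$ and $E\sqrt S\le\sqrt{ES}$. ∎
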